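\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\eu}{\mathrm{e}}

\title{Knowledge Hypergraphs: The Optimal Embedding Dimension\\ of HypE and HSimplE at Every Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
HypE and HSimplE embed knowledge hypergraphs, whose relations take any number of arguments. Both models are known to represent $m$ facts of arity at most $\alpha$ in dimension $\alpha m$. We determine the worst-case dimension that each model needs, up to absolute constants, as a joint function of the number of facts, the arity and the number of relations. When the number of relations is unrestricted, HypE needs $\Theta\big(m^{\alpha/(\alpha+1)}/\min\{\alpha,\log m\}\big)$ dimensions, and HSimplE needs $\Theta(\alpha)$ times as many. In particular, $O(m/\log m)$ dimensions suffice for HypE whatever the arity. Our constructions give each true tuple exactly a prescribed score and each false tuple an arbitrarily negative score. The matching lower bounds hold for every model that merely separates true tuples from false ones.
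\end{abstract}

\section{Introduction}

A \emph{knowledge hypergraph} records facts $r(e_1,\dots,e_k)$, in which a relation $r$ links several entities. An embedding model attaches a vector to every entity and relation and computes a score for each tuple from these vectors. The model is \emph{fully expressive} if its scores can separate the true tuples from the false ones in every world. The length of the vectors needed for this measures how well the model uses its dimensions.

Fatemi et al.~\cite{hype} introduced the models \emph{HypE} and \emph{HSimplE}, and proved that both represent any world with $m\ge1$ true tuples and maximum arity $\alpha$ in dimension $\alpha m$. Their construction spends one coordinate on every argument of every fact. Later guarantees for other hypergraph models have the same cost~\cite{reale,ram}. This leaves two questions. How many facts can share a coordinate? And does the dimension have to grow with the arity?

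We answer both. For worlds with at most $m$ true tuples, at most $R$ relations and arity at most $\alpha$, let
\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda(m,\alpha,R)=\frac{\min\big\{m^{\alpha/(\alpha+1)},\;R^{1/\alpha}\,m^{1-1/\alpha}\big\}}{\min\{\alpha,\;1+\ln m\}}.
\end{equation}
The worst-case dimension is $\Theta(\Lambda)$ for HypE and $\Theta(\alpha\Lambda)$ for HSimplE. The hidden constants are independent of $m$, $\alpha$, $R$ and the number of entities. Table~\ref{tab} displays the case of unrestricted $R$.

\begin{table}[h]
\centering
\begin{tabular}{l|c|cc}
\toprule
 & Fatemi et al.~\cite{hype} & This paper, $\alpha\le 1+\ln m$ & This paper, $\alpha>1+\ln m$\\
\midrule
HypE & $\le\alpha m$ & $\Theta\big(m^{\alpha/(\alpha+1)}/\alpha\big)$ & $\Theta(m/\log m)$\\
HSimplE & $\le\alpha m$ & $\Theta\big(m^{\alpha/(\alpha+1)}\big)$ & $\Theta(\alpha m/\log m)$\\
\bottomrule
\end{tabular}
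\caption{Worst-case dimension for $m\ge2$ facts of arity at most $\alpha$. All constants are absolute.}\label{tab}
\end{table}

The main difficulty is the denominator of \eqref{eq:Lambda}. To obtain it, a single product in the score must store facts in all of its positions at once, while every false tuple is still rejected. We show that six products can store any set of facts whose one-hot encodings are linearly independent, and that such sets can be stacked without interfering with one another.

Our contributions are:
(1) constructions of dimension $O(\Lambda)$ for HypE and $O(\alpha\Lambda)$ for HSimplE, with exactly prescribed scores on the true tuples,
(2) matching lower bounds for all values of $m$, $\alpha$ and $R$, and
(3) the observation that dimension $\alpha m$ is unavoidable if the raw score of every false tuple has to be exactly zero.

\section{Related Work}

Three lines of research bear on our results.

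\paragraph{Expressivity of embedding models.}
For binary relations, SimplE is fully expressive with vectors of size $\min\{|\E||\Rel|,m+1\}$~\cite{simple}. For higher arities, GETD is fully expressive~\cite{getd}, ReAlE is fully expressive in dimension $\alpha m$~\cite{reale}, and RAM is fully expressive with $\alpha$ vectors of size $m$ per entity~\cite{ram}. Abboud et al.~\cite{boxe} state the bound $|\E|^{\alpha-1}|\Rel|$ for BoxE. Badreddine et al.~\cite{badreddine} give necessary dimensions for knowledge graph models with a linear output layer. They also show that dimension $2c+1$ suffices when every query has at most $c$ answers, provided each query is given an unconstrained vector. We know of no published bound for HypE or HSimplE that is sublinear in $m$ on all worlds, or that determines the dependence on the arity.

\paragraph{Sign rank.}
Alon, Frankl and R\"odl~\cite{afr} bounded the sign rank of matrices from above using univariate polynomials, and from below using Warren's bound on sign patterns~\cite{warren}. Chanpuriya et al.~\cite{chanpuriya} applied the polynomial construction to embeddings of sparse graphs, and we adapt it in one step of the proof for HypE. Malykhin~\cite{malykhin} extended the counting argument to tensors: almost all sign tensors of order $k$ and side $n$ have sign rank at least $c(k)\,n^{k-1}$. For fixed arity, this already accounts for the exponent in our lower bounds. We use the same method, adding a choice of density that makes the constants absolute and a reduction to periodic tuples for HSimplE.

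\paragraph{Cutting point sets by half-spaces.}
Removing points one half-space at a time is the idea behind threshold decision lists~\cite{anthony}. Draisma~\cite{draisma} used polyhedral partitions to bound the dimensions of secant varieties. Laface, Massarenti and Rischter~\cite{lmr} obtained such bounds for toric varieties by separating simplices from a point configuration one after another. Our Lemma~\ref{lem:cap} is a version of their separation step, and we prove it for completeness. Those arguments concern the values on the configuration itself. Here we must also control the score of every tuple \emph{outside} the configuration, at a constant cost per simplex.

\section{Definition and Notation}

A \emph{world} has a finite nonempty set $\E$ of entities, a finite nonempty set $\Rel$ of relations with arities $|r|\ge1$, and a set $\tau$ of true tuples $r(e_1,\dots,e_{|r|})$. All other tuples are false. For positive integers $m,\alpha,R$, let $\W(m,\alpha,R)$ be the class of worlds with $|\tau|\le m$, $|\Rel|\le R$ and all arities at most $\alpha$. We write
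\[
\nu=\max\{m^{1/(\alpha+1)},(m/R)^{1/\alpha}\},\qquad \mu=\min\{\alpha,1+\ln m\},\qquad\text{so that}\qquad \Lambda=\frac{m}{\nu\mu}.
\]

We recall the two models from~\cite{hype}. In dimension $d$, every entity $e$ and relation $r$ has an embedding $\vc e,\vc r\in\real^d$. Let $\odot(\vc v_1,\dots,\vc v_k)=\sum_{j=1}^d\prod_{i=1}^k\vc v_i^{(j)}$. Both models use the score
\begin{equation}\label{eq:score}
\phi(r(e_1,\dots,e_{|r|}))=\odot\big(\vc r,f(\vc e_1,1),\dots,f(\vc e_{|r|},|r|)\big).
\end{equation}
In \emph{HSimplE}, $f(\vc e,i)$ is the cyclic left shift of $\vc e$ by $(i-1)d/\alpha'$ places, where $\alpha'$ is the largest arity in the world. Thus $d$ is a multiple of $\alpha'$. In \emph{HypE}, $f(\vc e,i)=\mathrm{concat}(\vc e*\omega_{i1},\dots,\vc e*\omega_{in})P$. Here the $\omega_{ij}$ are filters of length $l$ applied with stride $s$, each convolution has $q=\lfloor(d-l)/s\rfloor+1$ outputs, and $P\in\real^{nq\times d}$. As in the expressivity theorem of~\cite{hype}, a construction may choose $n$, $l$ and $s$.

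A model \emph{separates} a world if there is a threshold that lies strictly below the score of every true tuple and strictly above the score of every false tuple.

\section{Knowledge Hypergraph Expressivity: Optimal Dimensions}

The score \eqref{eq:score} is a sum of $d$ products, each with one factor per position. We first build a short sum of this kind, and then realize it in each model. Encode each fact by concatenating the one-hot vectors of its relation and its arguments. Some half-space contains exactly a linear basis of the encoded facts. We remove this basis and repeat. Since many distinct tuples span a large space, $O(\Lambda)$ rounds exhaust the facts. Each round costs six products, and exponential weights confine their effect to the half-space of that round.

\paragraph{HSimplE.}
An entity stores its factors for the different positions in consecutive blocks, and the shifts select the right block. The dimension is at most $\alpha$ times the number of products.

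\paragraph{HypE.}
Filters can compute arbitrary linear functions of an embedding. To avoid the factor $\alpha$, we arrange that the factors of all positions lie in one space of functions on $\E$ of dimension $O(\Lambda)$. This requires a preliminary stage that removes facts with rare entities.

\begin{theorem}[Expressivity]\label{thm:upper}
Take any world in $\W(m,\alpha,R)$, any target scores $\sigma:\tau\to\real$ and any $B\ge0$. There are a HypE model of dimension at most $110\Lambda$ and an HSimplE model of dimension at most $48\alpha\Lambda$ such that
\[
\phi(x)=\sigma(x)\quad\text{for all }x\in\tau,\qquad \phi(x)<-B\quad\text{for all }x\notin\tau .
\]
\end{theorem}

With $\sigma\equiv1$ and $B=0$, these models separate the world, and $\max\{\phi,0\}$ is exactly the indicator function of $\tau$.

Two consequences are worth recording. First, $\alpha m^{1/(\alpha+1)}\ge\alpha\big(1+\frac{\ln m}{\alpha+1}\big)\ge\frac12(1+\ln m)$, so $\Lambda\le 2m/(1+\ln m)$. Hence HypE is fully expressive in dimension $O(m/\log m)$ at every arity. Second, when $|\E|\ge2$ we may take $m=|\Rel||\E|^\alpha$, for which $\mu\ge\alpha\ln2$. Every world is then represented in dimension $O(|\Rel||\E|^{\alpha-1}/\alpha)$ by HypE and $O(|\Rel||\E|^{\alpha-1})$ by HSimplE.

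Both bounds of Theorem~\ref{thm:upper} are optimal up to the constants.

\begin{theorem}[Optimality]\label{thm:lower}
For all positive integers $m,\alpha,R$, the class $\W(m,\alpha,R)$ contains a world on which every separating HypE model has dimension at least $\Lambda/250$, whatever its filters. It also contains a world on which every separating HSimplE model has dimension at least $\alpha\Lambda/500$. If $\alpha\le1+\ln m$, all relations in these worlds have arity exactly $\alpha$.
\end{theorem}

The construction in~\cite{hype} gives every false tuple a raw score of exactly $0$, which is more than full expressivity requires. That extra property is what forces its size.

\begin{proposition}[Exact zeros]\label{prop:zero}
For all $m\ge1$ and $\alpha\ge2$, there is a world in $\W(m,\alpha,1)$ on which every HypE or HSimplE model whose score vanishes exactly on the false tuples has dimension at least $\alpha m$.
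\end{proposition}

Complete proofs of the three statements are in the Supplementary Material.

\section{Conclusions}

The worst-case dimensions of HypE and HSimplE are $\Theta(\Lambda)$ and $\Theta(\alpha\Lambda)$. Learned positional filters therefore save a factor of order $\alpha$ over fixed shifts, and no more. This comparison concerns the embedding dimension rather than the total number of parameters: our HypE model uses $d$ filters of length $d$ per position. With the single filter of length $\alpha$ used in the proof of~\cite{hype}, our construction gives dimension $48\alpha\Lambda$ (Lemmas~\ref{lem:fit} and~\ref{lem:embed}). We have not optimized the constants, and our weights can be very large. Whether the same dimensions can be reached with weights of bounded precision, or by training, remains open.

\section*{Supplementary Material}

\subsection*{Sums of Products}

Fix a world in $\W(m,\alpha,R)$ and a number $B\ge0$. Let $X=\Rel\times\E^\alpha$, with points $x=(x_0,x_1,\dots,x_\alpha)$. A \emph{product} is a function $x\mapsto\prod_{i=0}^\alpha u_i(x_i)$, and an \emph{additive function} is a function $x\mapsto\sum_{i=0}^\alpha u_i(x_i)$, where the $u_i$ are arbitrary real functions. Products are closed under multiplication and scaling. The exponential of an additive function is a product.

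Let $\chi(x)$ be the concatenation of the one-hot vectors of $x_0,\dots,x_\alpha$. The additive functions are exactly the linear functions of $\chi(x)$, and they include the constants. The \emph{rank} of $S\subseteq X$ is the dimension of the span of $\chi(S)$. A set is \emph{independent} if its rank equals its size. A \emph{basis} of $S$ is an independent subset with the same rank as $S$.

Given $S\subseteq X$ and $\sigma:S\to\real$, a function $F:X\to\real$ \emph{fits} $(S,\sigma)$ if $F=\sigma$ on $S$ and $F<-B$ on $X\setminus S$.

\begin{lemma}[Large sets have large rank]\label{lem:rank}
Let $\nu_j=\max\{j^{1/(\alpha+1)},(j/R)^{1/\alpha}\}$. Every $S\subseteq X$ of size $j\ge1$ has rank at least $\rho(j):=1+\alpha(\nu_j-1)$. If $\alpha\ge2$, then $\sum_{j=1}^m1/\rho(j)\le8\Lambda$.
\end{lemma}

\begin{proof}
Let $k$ be the rank of $S$. The restrictions to $S$ of the additive functions form a space of dimension $k$, spanned by the indicators $[x_i=v]$. Extend the constant function $1$ to a basis of this space using such indicators. Suppose that $k_i$ of them belong to position $i$, so that $\sum_{i=0}^\alpha k_i=k-1$.

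The values of the basis functions determine all indicators, and so they determine a point of $S$. The chosen indicators of position $i$ have disjoint supports, so together they take at most $1+k_i$ patterns of values. For $i=0$ they also take at most $R$ patterns. By the inequality of arithmetic and geometric means,
\[
j\le\prod_{i=0}^\alpha(1+k_i)\le\Big(1+\frac{k-1}{\alpha}\Big)^{\alpha+1}
\quad\text{and}\quad
j\le R\prod_{i=1}^\alpha(1+k_i)\le R\Big(1+\frac{k-1}{\alpha}\Big)^{\alpha}.
\]
Thus $\nu_j\le1+(k-1)/\alpha$, which is the first claim.

Now let $\alpha\ge2$. Since $\nu_j\ge j^{1/(\alpha+1)}$ and $1-\exp(-z)\ge z/(1+z)$ for $z\ge0$, we have $1-1/\nu_j\ge\ln j/(\alpha+1+\ln j)$. Therefore
\[
\rho(j)=\nu_j\Big(1+(\alpha-1)\Big(1-\frac1{\nu_j}\Big)\Big)\ge\nu_j\,\frac{\alpha(1+\ln j)}{\alpha+1+\ln j},
\qquad\text{so}\qquad
\frac1{\rho(j)}\le\frac1{\nu_j}\Big(\frac1\alpha+\frac1{1+\ln j}\Big).
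\]
For $j\le m$ we have $\nu_j\ge\nu\sqrt{j/m}$, because both exponents in $\nu_j$ are at most $1/2$. We also have $1+\ln m\le(1+\ln j)(1+\ln(m/j))$. Comparing the sum with the integral of a decreasing function gives
\[
\sum_{j=1}^m\frac1{\rho(j)}\le\frac1{\nu\mu}\sum_{j=1}^m\sqrt{\frac mj}\Big(2+\ln\frac mj\Big)
\le\Lambda\int_0^1\frac{2+\ln(1/z)}{\sqrt z}\,dz=8\Lambda.\qedhere
\]
\end{proof}

\begin{lemma}[Cutting off a basis; cf.~\cite{lmr}]\label{lem:cap}
For every nonempty $S\subseteq X$ there is an additive function $g$ with no zero in $X$ such that $\{x\in S:g(x)>0\}$ is a basis of $S$.
\end{lemma}

\begin{proof}
The set $\chi(X)$ lies in an affine hyperplane that misses the origin. Hence any two distinct points are independent, and the convex hull of $\chi(S)$ has dimension $k-1$, where $k$ is the rank of $S$. We use induction on $k$. If $k=1$, then $S$ is a single point and $g=1$ works.

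If $k\ge2$, choose a facet of the convex hull. It gives an additive function $h$ that is nonnegative on $S$ and whose zero set $S_0$ in $S$ has rank $k-1$. Let $g_0$ be the function that the induction provides for $S_0$. Small perturbations of $g_0$ keep its signs on $X$. For distinct $x,y\in S\setminus S_0$, the equation $g_0(x)/h(x)=g_0(y)/h(y)$ is a nontrivial linear condition on $g_0$, since $\chi(x)$ and $\chi(y)$ are linearly independent. We may therefore assume that the ratios $g_0/h$ are distinct on $S\setminus S_0$.

Choose $c$ below the largest ratio and above all the others, and set $g=g_0-ch$. On $S_0$ we have $g=g_0$. On $S\setminus S_0$, the function $g$ is positive at exactly one point $y$ and negative at the others. Since $h(y)\ne0$, the vector $\chi(y)$ is outside the span of $\chi(S_0)$. So the points of $S$ where $g$ is positive form a basis of $S$. Adding a suitable small constant removes any zeros of $g$ in $X$ without changing its signs on $S$.
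\end{proof}

\begin{lemma}[One equation defines an independent set]\label{lem:test}
If $T\subseteq X$ is independent, then there are a product $t$ and an additive function $L$ such that $T=\{x\in X:t(x)=L(x)\}$.
\end{lemma}

\begin{proof}
By independence, for each $y\in T$ there is an additive function $\lambda_y$ that equals $1$ at $y$ and $0$ on $T\setminus\{y\}$. Introduce a variable $\theta_{i,v}$ for each position $i$ and each value $v$ of that position, and put
\[
t(x)=\prod_{i=0}^\alpha\theta_{i,x_i},\qquad L(x)=\sum_{y\in T}t(y)\lambda_y(x).
\]
Then $t=L$ on $T$ for every $\theta$. Distinct points of $X$ give distinct monomials $t(x)$. So for $x\notin T$, the difference $t(x)-L(x)$ is a nonzero polynomial in $\theta$. Choose a real $\theta$ at which none of these finitely many polynomials vanishes.
\end{proof}

\begin{lemma}[Fitting with few products]\label{lem:fit}
For every $S\subseteq X$ with $|S|\le m$ and every $\sigma:S\to\real$, some sum of at most $48\Lambda$ products fits $(S,\sigma)$.
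\end{lemma}

\begin{proof}
Assume first that $S$ is nonempty. We partition $S$ into bases, build an approximate fit from six products per basis, and then make the fit exact.

\emph{The partition.} Let $S_1=S$. While $S_j$ is nonempty, apply Lemma~\ref{lem:cap} to obtain $g_j$ and a basis $T_j=\{x\in S_j:g_j(x)>0\}$, and put $S_{j+1}=S_j\setminus T_j$. Let $N$ be the number of rounds. Since $T_N=S_N$, we may take $g_N=1$.

The function $\rho$ is increasing and $|T_j|\ge\rho(|S_j|)$. So the sum of $1/\rho(i)$ over $|S_{j+1}|<i\le|S_j|$ is at least $1$ for each $j$. It follows that
\begin{equation}\label{eq:N}
N\le\sum_{i=1}^m\frac1{\rho(i)} .
\end{equation}

\emph{The approximate fit.} Let $C=\{c\in\real^S:\|c-\sigma\|_\infty\le1\}$. For $j=N,N-1,\dots,1$ we construct a function $F_j:C\times X\to\real$ that is continuous in $c$. For every $c\in C$, the function $F_j(c,\cdot)$ will be a sum of $6(N-j+1)$ products, and it will satisfy
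\begin{equation}\label{eq:inv}
|F_j(c,x)-c_x|<1\quad(x\in S_j),\qquad F_j(c,x)<-B\quad(x\in X\setminus S_j).
\end{equation}
Because $C$ is compact and $X$ is finite, these strict inequalities survive any sufficiently small uniform perturbation.

Start with $F_{N+1}=0$, of which we do not require \eqref{eq:inv}. Given $F_{j+1}$, take $t$, $L$ and the functions $\lambda_y$ from Lemma~\ref{lem:test} and its proof, applied to $T_j$. For $M>0$ define
\begin{align*}
A(c,x)&=\sum_{y\in T_j}\big(c_y-F_{j+1}(c,y)\big)\exp(-Mg_j(y))\,\lambda_y(x),\\
H(c,x)&=F_{j+1}(c,x)+\exp(Mg_j(x))\,\Big[A(c,x)-\big(t(x)-L(x)\big)^2\Big].
\end{align*}
The function $A$ is additive in $x$ and continuous in $c$. Since $g_j>0$ on $T_j$, it tends to $0$ uniformly on $C\times X$ as $M\to\infty$. Every $x\in X$ falls in one of three cases.
\begin{itemize}
\item If $x\in T_j$, then $H(c,x)=c_x$ for every $M$.
\item If $x\notin T_j$ and $g_j(x)>0$, then $x\notin S_j$ and $t(x)\ne L(x)$. So $H(c,x)\to-\infty$ uniformly in $c$.
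\item If $g_j(x)<0$, then $j<N$, and $x\in S_j$ if and only if $x\in S_{j+1}$. Moreover, $H(c,x)\to F_{j+1}(c,x)$ uniformly in $c$.
\end{itemize}
We can therefore fix $M$ so large that \eqref{eq:inv} holds with $H$ in place of $F_j$.

Next we approximate the bracket by difference quotients, a standard device in the study of border rank (see~\cite{dsl}). For $\varepsilon>0$, let $u=\exp(\varepsilon L)$ and
\begin{align*}
Q_\varepsilon&=\frac{1-\exp(-\varepsilon^2A)}{\varepsilon^2}-\Big(t-\frac{u-1}{\varepsilon}\Big)^2\\
&=-\frac{\exp(-\varepsilon^2A)}{\varepsilon^2}-t^2+\frac{2tu}{\varepsilon}-\frac{2t}{\varepsilon}-\frac{u^2}{\varepsilon^2}+\frac{2u}{\varepsilon^2}.
\end{align*}
By the first line, $Q_\varepsilon\to A-(t-L)^2$ uniformly on $C\times X$ as $\varepsilon\to0$. By the second line, $Q_\varepsilon$ is a sum of six products for each $c$. So for small $\varepsilon$, the function $F_j=F_{j+1}+\exp(Mg_j)Q_\varepsilon$ has all the required properties.

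\emph{The exact fit.} By \eqref{eq:inv}, the continuous map $c\mapsto\sigma+c-F_1(c,\cdot)|_S$ sends the cube $C$ into itself. Brouwer's theorem gives a fixed point $c^*$. Then $F_1(c^*,\cdot)$ equals $\sigma$ on $S$, so it fits $(S,\sigma)$. It is a sum of $6N$ products.

\emph{The count.} If $\alpha\ge2$, then \eqref{eq:N} and Lemma~\ref{lem:rank} give $6N\le48\Lambda$. If $\alpha=1$, then $\rho(i)\ge\sqrt i$, so $6N\le12\sqrt m$. In this case every function on $X=\Rel\times\E$ is also a sum of at most $R$ products, one per relation. Since $\Lambda=\min\{\sqrt m,R\}$, at most $12\Lambda$ products are needed.

Finally, the empty set is fitted by the constant $-B-1$, which is one product. Here $1\le48\Lambda$, by the bounds just proved for a set with one point.
\end{proof}

We now pass from functions on $X$ to models. Fix an entity $e_*$. Identify each tuple $r(e_1,\dots,e_{|r|})$ with the point $(r,e_1,\dots,e_{|r|},e_*,\dots,e_*)$ of $X$. Distinct tuples give distinct points, because $r$ determines the arity. In particular, $\tau$ becomes a subset of $X$, and every false tuple lies in $X\setminus\tau$.

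The \emph{width} of an expression $F(x)=\sum_{j=1}^K\prod_{i=0}^\alpha u_{ij}(x_i)$ is the dimension of the subspace of $\real^\E$ spanned by all its \emph{entity factors} $u_{ij}$, with $1\le i\le\alpha$ and $1\le j\le K$. The width is at most $\alpha K$.

\begin{lemma}[Realization]\label{lem:embed}
Let $F$ be a sum of $K$ products with width $w$. Each of the following models can be chosen so that $\phi=F$ on all tuples:
\begin{enumerate}
\item[(a)] a HypE model of dimension $\max\{K,w\}$;
\item[(b)] a HypE model of dimension $\alpha K$ with one filter of length $\alpha$ per position;
\item[(c)] an HSimplE model of dimension at most $\alpha K$.
\end{enumerate}
\end{lemma}

\begin{proof}
In all three cases, let $\vc r^{(j)}=u_{0j}(r)\prod_{i>|r|}u_{ij}(e_*)$ for $j\le K$, and let the other coordinates of $\vc r$ be $0$. By \eqref{eq:score}, it suffices to arrange that $f(\vc e,i)^{(j)}=u_{ij}(e)$ for $j\le K$ and every position $i$ in use.

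(a) Let $d=\max\{K,w\}$. Choose functions $b_1,\dots,b_d$ on $\E$ whose span contains all entity factors, and set $\vc e=(b_1(e),\dots,b_d(e))$. Take $n=l=d$, $s=1$ and $P=I_d$. Then $q=1$, and $\vc e*\omega_{ij}$ is the inner product of $\vc e$ and $\omega_{ij}$. For $j\le K$, let $\omega_{ij}$ be a coefficient vector of $u_{ij}$ with respect to $b_1,\dots,b_d$. Let the other filters be zero.

The remaining two layouts are those of~\cite{hype}.

(b) Let $\vc e$ consist of $K$ blocks, the $j$th being $(u_{1j}(e),\dots,u_{\alpha j}(e))$. Take $n=1$ and $l=s=\alpha$, so that $q=K$. Let the filter of position $i$ be the $i$th unit vector, and let $P=[\,I_K\ \ 0\,]$.

(c) Let $\alpha'\le\alpha$ be the largest arity in the world. Let $\vc e$ consist of $\alpha'$ blocks, the $i$th being $(u_{i1}(e),\dots,u_{iK}(e))$. The shift by $(i-1)K$ places moves this block to the front.
\end{proof}

\subsection*{Expressivity of HypE and HSimplE}

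\begin{proof}[Proof of Theorem~\ref{thm:upper} for HypE]
By Lemma~\ref{lem:embed}(a), it suffices to fit $(\tau,\sigma)$ by a sum of at most $110\Lambda$ products with width at most $110\Lambda$. For $\alpha\le2$, Lemma~\ref{lem:fit} gives such a sum, with width at most $96\Lambda$. So assume $\alpha\ge3$. Then $\nu\le m^{1/3}$, and hence $\Lambda\ge m^{2/3}/(1+\ln m)\ge2/3$. Put $\kappa=\nu\mu=m/\Lambda$. Identify $\E$ and $\Rel$ with sets of real numbers, so that we can speak of polynomials in an entity.

\emph{Removing batches.} Let $S'\subseteq\tau$ and $1\le i\le\alpha$. The \emph{degree} of an entity $v$ at position $i$ is the number of $y\in S'$ with $y_i=v$. Let $V$ be a nonempty set of entities of positive degree at position $i$, and let $\Delta$ be the largest of their degrees. We call $D=\{y\in S':y_i\in V\}$ a \emph{batch} of $S'$, with \emph{load} $\Delta$, if $|D|\ge\kappa\Delta$.

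Starting from $\tau$, remove batches one at a time until the remaining set $S^*$ has none. The removed batches are disjoint, so their loads sum to at most $m/\kappa=\Lambda$.

\emph{Fitting the remainder.} If $S^*$ is empty, the constant $-B-1$ fits it. Otherwise, let $V_i$ be the set of entities that occur at position $i$ in $S^*$. List their degrees as $\delta_1\le\dots\le\delta_h$, where $h=|V_i|$, and put $\Sigma_j=\delta_1+\dots+\delta_j$. The first $j$ entities do not give a batch, so $\Sigma_j<\kappa\delta_j$. For $j\ge2$ this yields $\Sigma_{j-1}<(1-1/\kappa)\Sigma_j$. Hence $1\le\Sigma_1\le m\exp(-(h-1)/\kappa)$, and so $h\le1+\kappa\ln m\le\kappa(1+\ln m)$. Consequently
\[
\frac{|V_i|}{\Lambda}\le\frac{\kappa^2(1+\ln m)}{m}\le\frac{(1+\ln m)^3}{m^{1/3}}\le729\exp(-8/3)<51,
\]
where the last function of $m$ is largest at $\ln m=8$.

By Lemma~\ref{lem:fit}, a sum of at most $48\Lambda$ products fits $(S^*,\sigma|_{S^*})$. Replace each of its factors at a position $i\ge1$ by the polynomial of degree less than $|V_i|$ that agrees with it on $V_i$. The resulting function $F^*$ has the same values as before on $Y=\Rel\times V_1\times\dots\times V_\alpha$, which contains $S^*$. The function
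\[
Z(x)=\prod_{i=1}^\alpha\Big(1+\prod_{v\in V_i}(x_i-v)^2\Big)-1
\]
is zero on $Y$ and positive on $X\setminus Y$. So $F^*-MZ$ fits $(S^*,\sigma|_{S^*})$ for large $M$. It is a sum of at most $48\Lambda+2$ products, and all its entity factors are polynomials of degree at most $102\Lambda$.

\emph{Restoring the batches.} Choose reals $\gamma_0,\dots,\gamma_\alpha$ such that $t(x)=\prod_{i=0}^\alpha(x_i+\gamma_i)$ is injective on $X$. This is possible because distinct points give distinct polynomials in $\gamma$. We restore the batches in the reverse order of their removal.

Let $D=\{y\in S':y_i\in V\}$ be a batch of $S'$ with load $\Delta$, and suppose that $F$ fits $(S'\setminus D,\sigma|_{S'\setminus D})$. For $v\in V$, let $D_v=\{y\in D:y_i=v\}$. Let $I_v$ be a polynomial of degree less than $\Delta$ with $I_v(t(y))=\sigma(y)-F(y)$ for all $y\in D_v$. Define
\[
p_v(z)=I_v(z)-M'\prod_{y\in D_v}\big(z-t(y)\big)^2\quad(v\in V),\qquad p_v=0\quad(v\notin V),\qquad G(x)=p_{x_i}(t(x)).
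\]
If $x_i\notin V$, then $G(x)=0$ and $x\notin D$. If $x\in D$, then $F(x)+G(x)=\sigma(x)$. If $x_i\in V$ and $x\notin D$, then $x\notin S'$, and $G(x)\to-\infty$ as $M'\to\infty$ because $t$ is injective. So $F+G$ fits $(S',\sigma|_{S'})$ for large $M'$.

Write $p_v(z)=\sum_{j=0}^{2\Delta}a_j(v)z^j$. Then $G(x)=\sum_{j=0}^{2\Delta}a_j(x_i)\,t(x)^j$ is a sum of $2\Delta+1\le3\Delta$ products. In each of them, every entity factor except the one at position $i$ is a polynomial of degree at most $2\Delta\le2\Lambda$.

\emph{The count.} Once all batches are restored, we have a fit of $(\tau,\sigma)$ with at most $48\Lambda+2+3\Lambda$ products. With at most $3\Lambda$ exceptions, its entity factors are polynomials of degree at most $102\Lambda$. Its width is therefore at most $105\Lambda+1$. Since $\Lambda\ge2/3$, both numbers are at most $110\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for HSimplE]
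Apply Lemma~\ref{lem:fit} to $(\tau,\sigma)$, and then apply Lemma~\ref{lem:embed}(c).
\end{proof}

\subsection*{Optimality}

We use Warren's theorem~\cite{warren} in the following form, where $\eu$ is Euler's number. If $U\ge p\ge1$, then $U$ real polynomials of degree at most $k$ in $p$ variables take at most $(4\eu kU/p)^p$ sign vectors in $\{-1,+1\}^U$.

\begin{lemma}[Counting]\label{lem:count}
Let $k\ge2$ and $U\ge km$. Suppose that $U$ real polynomials of degree at most $k$ in $p\ge1$ variables take every sign vector in $\{-1,+1\}^U$ that has exactly $m$ positive entries. Then $p>m/10$.
\end{lemma}

\begin{proof}
Suppose that $z=p/m\le1/10$, and let $A=U/m\ge k\ge2$. Warren's theorem gives
\[
A^m\le\binom Um\le\Big(\frac{4\eu kU}{p}\Big)^p\le\Big(\frac{4\eu A^2}{z}\Big)^{zm}.
\]
Thus $(1-2z)\ln A\le z\ln(4\eu/z)$. The left side is at least $0.8\ln2>0.55$. The right side is increasing for $0<z<4$, so it is at most $0.1\ln(40\eu)<0.47$. This is a contradiction.
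\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $a=\lfloor\mu\rfloor$ and $\nu'=\max\{m^{1/(a+1)},(m/R)^{1/a}\}\ge1$. If $a=\alpha$, then $\nu'=\nu$. Otherwise $a=\lfloor1+\ln m\rfloor>\ln m$, and $\nu'\le m^{1/a}<\eu$. In both cases $\nu'\le\eu\nu$.

Take a set $\E$ of $h=\lceil2\nu'\rceil\le3\nu'$ entities and a set $\Rel$ of $b=\min\{R,h\}$ relations. The set $\Rel\times\E^a$ has size $U=bh^a$. Whether $b=h$ or $b=R$, the definition of $\nu'$ gives
\begin{equation}\label{eq:U}
U\ge2^am\ge(a+1)m,\qquad\text{and also}\qquad ah\le3\eu\mu\nu=\frac{3\eu m}{\Lambda}.
\end{equation}

\emph{HypE.} Give every relation arity $a$, and consider the $\binom Um$ worlds with exactly $m$ true tuples. Suppose that each is separated by a HypE model of dimension at most $d$. Treat the threshold, the coordinates of the vectors $\vc r$, and the coordinates of the vectors $f(\vc e,i)$ for $i\le a$ as free variables. Vectors of length less than $d$ are padded with zeros. There are $bd+ahd+1\le3ahd$ variables, whatever the filters are.

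For each tuple, the score minus the threshold is a polynomial of degree $a+1$ in these variables. Lemma~\ref{lem:count} and \eqref{eq:U} give $3ahd>m/10$, and so $d>\Lambda/(90\eu)>\Lambda/250$. Hence one of these worlds needs dimension at least $\Lambda/250$.

\emph{HSimplE.} Give every relation arity $\alpha'=a\lfloor\alpha/a\rfloor$, so that $\alpha/2\le\alpha'\le\alpha$. Call a tuple $r(e_1,\dots,e_{\alpha'})$ \emph{periodic} if $e_{i+a}=e_i$ for all $i\le\alpha'-a$. There are $U$ periodic tuples. Consider the worlds in which $\tau$ consists of exactly $m$ of them. Suppose that each is separated by an HSimplE model of dimension at most $\alpha'K$, where $K$ is an integer.

Split each embedding into $\alpha'$ equal blocks, and pad each block with zeros to length $K$. This preserves the scores. Write $\vc e[z,j]$ for entry $j$ of block $z\in\mathbb Z/\alpha'\mathbb Z$, and likewise for $\vc r$. Then
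\[
\phi(r(e_1,\dots,e_{\alpha'}))=\sum_{j=1}^K\ \sum_{z\in\mathbb Z/\alpha'\mathbb Z}\vc r[z,j]\prod_{i=1}^{\alpha'}\vc e_i[z+i-1,j].
\]
Since $a$ divides $\alpha'$, for $y\in\mathbb Z/a\mathbb Z$ we can define
\[
\bar{\vc r}[y,j]=\sum_{z\equiv y\ (\mathrm{mod}\ a)}\vc r[z,j],\qquad
\bar{\vc e}[y,j]=\prod_{z\equiv y\ (\mathrm{mod}\ a)}\vc e[z,j].
\]
For a periodic tuple, grouping the positions by their residue modulo $a$ turns the score into
\[
\sum_{j=1}^K\ \sum_{y\in\mathbb Z/a\mathbb Z}\bar{\vc r}[y,j]\prod_{i=1}^{a}\bar{\vc e}_i[y+i-1,j].
\]
So for each periodic tuple, the score minus the threshold is a polynomial of degree $a+1$ in the barred quantities and the threshold. These are $(b+h)aK+1\le3ahK$ variables. Lemma~\ref{lem:count} and \eqref{eq:U} give $K>\Lambda/(90\eu)$, and therefore $\alpha'K>\alpha\Lambda/(180\eu)>\alpha\Lambda/500$. Hence one of these worlds needs dimension at least $\alpha\Lambda/500$.

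All the worlds used above belong to $\W(m,\alpha,R)$. If $\alpha\le1+\ln m$, then $a=\alpha'=\alpha$, which proves the last assertion of the theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
Take one relation $r$ of arity $\alpha$ and $\alpha m$ distinct entities $e_{p,i}$, for $1\le p\le m$ and $1\le i\le\alpha$. Let the true tuples be $r(e_{p,1},\dots,e_{p,\alpha})$ for $p=1,\dots,m$.

In both models $f(\cdot,i)$ is linear. So replacing the $i$th entity embedding in the score of the $p$th fact by a variable vector defines a linear functional $\psi_{p,i}$ on $\real^d$. Since $\alpha\ge2$, changing one argument of a true tuple always gives a false tuple. Thus $\psi_{p,i}(\vc e_{p',i'})\ne0$ if and only if $(p',i')=(p,i)$. The $\alpha m$ entity embeddings are therefore linearly independent, and $d\ge\alpha m$.
\end{proof}

\end{document}
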